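# A Short Proof of Constant Regret in Misspecified Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the constant regret guarantee of Zhang, Fan, He and Gu (2024) for `Cert-LSVI-UCB`. It concerns linear Markov decision processes (MDPs) with dimension $d$, horizon $H$, minimal gap $\Delta$ and misspecification level $\zeta\le\tilde O(\Delta/(\sqrt dH^2))$. It states that, with high probability, the regret is $\tilde O(d^3H^5/\Delta)$ for every number of episodes. The original proof uses more than thirty lemmas. We give a proof in five short lemmas, with the standard self-normalized martingale inequality as the only external tool beyond textbook facts. The proof also gives the sharper bound $\tilde O(d^3H^4(1+1/\Delta))$. One parameter of the algorithm needs a correction: the printed rounding grid is too coarse in the early phases, and a three-state example shows that the guarantee fails with it. We refine the grid in those phases and leave the rest of the algorithm unchanged.

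## 1 Introduction

In reinforcement learning (RL), a positive gap between optimal and suboptimal actions suggests that an agent should eventually stop making mistakes. Most gap-dependent regret bounds nevertheless grow logarithmically in the number of episodes $K$ [7, 11]. Zhang, Fan, He and Gu [15] proposed `Cert-LSVI-UCB` to remove this growth in linear MDPs. Their algorithm needs no coverage assumption, tolerates misspecification, and knows neither $\Delta$ nor $\zeta$.

Its analysis is long. It covers truncated value functions, tracks the drift caused by misspecification across elimination phases, and proves a uniform-PAC bound at every stage and accuracy. It then integrates over accuracies and returns to regret through Freedman's inequality with peeling. We ask:

> *Can constant regret be read off directly from the number of samples that the algorithm stores?*

We show that it can. Our contributions are the following.

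- **Concentration by telescoping.** The value estimate is a sum of geometrically decreasing corrections, one per phase. Bounding the noise of each correction removes $\log K$, with no truncation depth or remainder term.
- **Regret by counting.** We fix one phase $m\approx\log(H/\Delta)$ and charge each sample stored in phases $1,\dots,m$. The total charge is bounded deterministically, and the regret of an episode is at most twice its expected charge. This replaces the uniform-PAC bound, the integration and the peeling. It also saves a factor $H$ when $\Delta\le1$.
- **A necessary correction.** With the grid printed in [15], the regret can be linear with a probability that does not depend on the confidence parameter (Proposition 5.4). Our theorem uses a grid that is finer in finitely many phases.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm and $\ln$ for the natural one. For a symmetric matrix $\mathbf M$, let $\|\mathbf x\|_{\mathbf M}=|\mathbf x^\top\mathbf M\mathbf x|^{1/2}$. As in [12], the absolute value accommodates rounded matrices. The symbol $\tilde O$ hides powers of $\log(2dH^2/\Delta)$ and $\log\log(1/\delta)$, and never a function of $K$.

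## 2 Related Work

| Analysis | Misspecification | Regret |
|---|---|---|
| `LSVI-UCB` [7] | no | $\tilde O(d^3H^5/\Delta)\,\mathrm{polylog}\,K$ |
| `LSVI-UCB++` [14], in expectation | no | $\tilde O(d^2H^3/\Delta+d^6H^5)\,\mathrm{polylog}\,K$ |
| `Cert-LSVI-UCB`, as stated in [15] | yes | $\tilde O(d^3H^5/\Delta)$ |
| `Cert-LSVI-UCB`, corrected grid (Theorem 5.1) | yes | $\tilde O(d^3H^4(1+1/\Delta))$ |

*Table 1: Gap-dependent bounds for linear MDPs, omitting factors of $\log(1/\delta)$.*

**Multi-phase estimation.** Phased elimination, including the argument that the best action survives it, is familiar from Auer [2] and Chu et al. [3]. He et al. [8] used levels of bounded size to obtain uniform-PAC bounds. In misspecified linear bandits, Zhang et al. [16] obtained constant regret by summing over the phases up to one determined by the gap. Our counting argument follows that plan. Vial et al. [12] brought elimination to misspecified linear MDPs and introduced rounding to make the value class finite.

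The closest work is [15], and we know of no other proof of its theorem. The algorithm is theirs, as is the observation that nested intervals limit the influence of deep phases. We use that observation through the classical method of chaining [5].

**Gap-dependent regret decompositions.** Simchowitz and Jamieson [11] showed that Bellman surpluses below the scale $\Delta/H$ can be clipped away. Dann et al. [4] sharpened this using the first suboptimal action of an episode. H. Zhang, Zheng and Xue [14] use the same stopping time in well-specified linear MDPs. Our Lemma 6.5 is a version of this clipping principle for approximately optimistic values.

## 3 Preliminaries

An episodic MDP has state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$, deterministic rewards $r_h(s,a)\in[0,1]$ and transition kernels $\mathbb P_h$. Write
$$[\mathbb P_hV](s,a)=\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}V(s'),\qquad \mathbb B_hV=r_h+\mathbb P_hV.$$
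The value of a policy $\pi$ and the optimal value vanish at stage $H+1$ and satisfy
$$V^\pi_h(s)=[\mathbb B_hV^\pi_{h+1}](s,\pi_h(s)),\qquad V^*_h(s)=\max_a[\mathbb B_hV^*_{h+1}](s,a).$$
In episode $k$, the agent follows a policy $\pi^k$ from an initial state $s_1^k$ that may depend on the past. It visits the pairs $(s_h^k,a_h^k)$, and
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Assumption 3.1 ($\zeta$-approximate linear MDP [9]).** There are a known map $\boldsymbol\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, vectors $\boldsymbol\theta_h$ and $\mathbb R^d$-valued signed measures $\boldsymbol\mu_h$ such that, for all $h,s,a$,
$$\|\mathbb P_h(\cdot|s,a)-\langle\boldsymbol\phi(s,a),\boldsymbol\mu_h(\cdot)\rangle\|_{\rm TV}\le\zeta,\qquad|r_h(s,a)-\langle\boldsymbol\phi(s,a),\boldsymbol\theta_h\rangle|\le\zeta .$$
Moreover $\|\boldsymbol\phi(s,a)\|_2\le1$, $\|\boldsymbol\theta_h\|_2\le\sqrt d$, and $\|\boldsymbol\mu_h(E)\|_2\le\sqrt d$ for measurable $E\subseteq\mathcal S$.

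The last condition is the usual reading of "$\|\boldsymbol\mu_h(\mathcal S)\|\le\sqrt d$" for signed measures. For measurable $V:\mathcal S\to[0,H]$, put $\mathbf w_h^V=\boldsymbol\theta_h+\int V\,d\boldsymbol\mu_h$. Writing $V=\int_0^H\mathbb 1\{V>t\}\,dt$ gives
$$\|\mathbf w_h^V\|_2\le2H\sqrt d,\qquad\big|[\mathbb B_hV](s,a)-\langle\boldsymbol\phi(s,a),\mathbf w_h^V\rangle\big|\le2H\zeta.\tag{1}$$
We use the assumption only through (1) and $\|\boldsymbol\phi\|_2\le1$.

**Definition 3.2 (Minimal gap).** $\Delta$ is the infimum of the nonzero values of $V_h^*(s)-[\mathbb B_hV^*_{h+1}](s,a)$. We assume that some value is nonzero and that $\Delta>0$, so $0<\Delta\le H$.

## 4 The Algorithms

We restate the algorithms of [15]. Given $0<\delta<1/4$, set
$$X=16dH/\delta,\qquad\gamma_l=5\big(l+20+\lceil\log(ld)\rceil\big)dH\sqrt{\log(lX)},\qquad G_l=2^l\gamma_l,$$
$$\kappa_l=0.01\,d^{-1}\min\{2^{-4l},G_l^{-2}\}.\tag{2}$$
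The radii $\gamma_l$ are those of [15]. The grid printed there is $0.01\,d^{-1}2^{-4l}$, which equals (2) whenever $2^l\ge\gamma_l$. The regularizer in [15] is $\lambda=16$, and our proof covers every $\lambda\in[16,4\log X]$.

### 4.1 Main algorithm: `Cert-LSVI-UCB`

For each stage $h$ and phase $l\ge1$, the algorithm keeps an initially empty set of episodes. Denote this set after episode $k$ by $\mathcal C^k_{h,l}$, and write $\boldsymbol\phi_h^\tau=\boldsymbol\phi(s_h^\tau,a_h^\tau)$.

In episode $k$, set $L_k=\max\{\lceil\log_4(k/d)\rceil,0\}$ and $\hat V^k_{H+1}=0$. For $h=H,\dots,1$ and each phase $l$, define
$$\mathbf U^k_{h,l}=\lambda\mathbf I+\sum_{\tau\in\mathcal C^{k-1}_{h,l}}\boldsymbol\phi_h^\tau(\boldsymbol\phi_h^\tau)^\top,\qquad
\mathbf w^k_{h,l}=(\mathbf U^k_{h,l})^{-1}\sum_{\tau\in\mathcal C^{k-1}_{h,l}}\boldsymbol\phi_h^\tau\big(r_h(s_h^\tau,a_h^\tau)+\hat V^k_{h+1}(s^\tau_{h+1})\big).$$
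Round every entry of $\mathbf w^k_{h,l}$ and $(\mathbf U^k_{h,l})^{-1}$ to the nearest multiple of $\kappa_l$, obtaining $\tilde{\mathbf w}_l$ and $\tilde{\mathbf M}_l$. From the rounded parameters with $l\le L_k$, the subroutine below defines $\hat V_h^k$ and $\pi_h^k$.

The agent then executes $\pi^k$. If the call at $s_h^k$ stops in phase $\ell$ with flag $1$, episode $k$ is added to the set of stage $h$ and phase $\ell$. Nothing else is stored.

### 4.2 Subroutine: `Cert-LinUCB`

A call at state $s$ starts with $\mathcal A_1=\mathcal A$, $I_0=[0,H]$ and a fixed default action $a_0$. Ties are broken in a fixed order. For $l=1,2,\dots$, it checks the following conditions in turn.

- **Condition 1.** If $l>L_k$, stop with action $a_{l-1}$ and flag $1$.
- **Condition 2.** If $\max_{a\in\mathcal A_l}\|\boldsymbol\phi(s,a)\|_{\tilde{\mathbf M}_l}\ge1/G_l$, stop with a maximizing action and flag $1$.
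- **Condition 3.** Let $Q_l(a)=\langle\boldsymbol\phi(s,a),\tilde{\mathbf w}_l\rangle$, let $a_l$ maximize $Q_l$ on $\mathcal A_l$, and put
$$V_l=Q_l(a_l),\qquad J_l=[V_l-3\cdot2^{-l},\,V_l+3\cdot2^{-l}].$$
If $I_{l-1}\cap J_l=\varnothing$, stop with action $a_{l-1}$ and flag $0$.
- **Condition 4.** Otherwise *complete* the phase by setting
$$I_l=I_{l-1}\cap J_l,\qquad\mathcal A_{l+1}=\{a\in\mathcal A_l:Q_l(a)\ge V_l-4\cdot2^{-l}\}.$$

If the call stops in phase $\ell$, its action is $\pi_h^k(s)$ and its value is $\hat V_h^k(s)=\max I_{\ell-1}$. In every case $\pi_h^k(s)\in\mathcal A_\ell$ and $\hat V_h^k(s)\in[0,H]$.

## 5 Constant Regret Guarantee

For the analysis only, define
$$m=\lceil\log(32H/\Delta)\rceil,\qquad\omega_l=\log(16G_l^2/\lambda).$$

**Theorem 5.1.** Suppose that Assumption 3.1 holds with
$$\zeta\le\frac{\Delta}{2^{13}H^2\sqrt{d\,\omega_m}}.\tag{3}$$
With probability at least $1-2\delta$, the algorithm of Section 4 satisfies, for all $K\ge1$ simultaneously,
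$$\mathrm{Regret}(K)\le2^{14}dH^2\gamma_m^2\,\omega_m\Big(1+\frac1\Delta\Big)=\tilde O\Big(d^3H^4\Big(1+\frac1\Delta\Big)\log\frac1\delta\Big).$$

**Remark 5.2.** We have $\omega_m=O(\log(2dH^2/\Delta)+\log\log(1/\delta))$ and $1+1/\Delta\le2H/\Delta$. Thus (3) is the condition $\zeta\le\tilde O(\Delta/(\sqrt dH^2))$, and the regret is $\tilde O(d^3H^5\Delta^{-1}\log(1/\delta))$. Taking $\lambda=16$ gives Theorem 5.1 of [15] with the grid (2).

**Remark 5.3.** The regret bound of [15] also hides powers of $\log\log(1/\delta)$. Its misspecification threshold does not, because its bound on the number of stored samples drops a term $\ln\gamma_l$ (first lemma of Appendix G there). To obtain a threshold free of $\delta$, take $\lambda=4\log X$, for which $\omega_m=O(\log(2dH^2/\Delta))$.

Appendix D.4 of [15] controls the rounding error using $2^l>\gamma_l$, which fails in the early phases. No other proof can close this gap for the printed grid.

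**Proposition 5.4.** Let $\lambda=16$ and replace (2) by $\kappa_l=0.01\,d^{-1}2^{-4l}$. There are a linear MDP with $d=H=2$, $\zeta=0$, $\Delta=1/4$ and an absolute constant $n_0$ with the following property. For every $\delta\in(0,1/4)$, with probability at least $2^{-n_0}$,
$$\mathrm{Regret}(K)\ge(K-n_0)/4\quad\text{for all }K.$$

The printed statement therefore fails once $4\delta<2^{-n_0}$. The example is in Appendix C and plays no part in the proof of Theorem 5.1.

## 6 Technical Challenges and Proof Techniques

We state the five lemmas here, under the hypotheses of Theorem 5.1. Appendix A deduces the theorem, and Appendix B proves the lemmas.

### 6.1 Challenge 1. Estimation error that does not grow with $K$

The usual determinant argument shows that each phase stores boundedly many samples.

**Lemma 6.1.** On every sample path and for all $k,h,l$, we have $|\mathcal C^k_{h,l}|\le N_l:=2dG_l^2\omega_l$.

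However, the regression target $\hat V^k_{h+1}$ depends on $L_k$ phases. A union bound over all its possible forms would bring back $\log K$.

**Our approach: chaining along the phases.** Phase $j$ changes the target by $O(H2^{-j})$, and this change ranges over a class whose log-cardinality is quadratic in $j$. The noise
$$\boldsymbol\xi^k_{h,l}(g)=\sum_{\tau\in\mathcal C^{k-1}_{h,l}}\boldsymbol\phi_h^\tau\big(g(s^\tau_{h+1})-[\mathbb P_hg](s_h^\tau,a_h^\tau)\big)$$
is linear in $g$, so all phases together cost only the series $\sum_jj2^{-j}=2$.

**Lemma 6.2.** There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $k,h,l$,
$$\|\boldsymbol\xi^k_{h,l}(\hat V^k_{h+1})\|_{(\mathbf U^k_{h,l})^{-1}}\le\gamma_l/2.$$

Up to phase $m$, the misspecification fits inside the elimination margin, so there is no drift to track. For the call at $(k,h,s)$, write
$$q(a)=[\mathbb B_h\hat V^k_{h+1}](s,a)\in[0,H+1].$$
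Call phase $l$ *accurate* if $l\le m$ and the call reaches the test in Condition 3 of that phase.

**Lemma 6.3.** On $\mathcal E$, every accurate phase $l$ of every call satisfies $|Q_l(a)-q(a)|\le0.6\cdot2^{-l}$ for all $a\in\mathcal A_l$.

### 6.2 Challenge 2. Small errors in infinitely many episodes

A call that goes beyond phase $m$ may still make an error of order $2^{-m}$. These errors cannot be summed over all episodes.

**Our approach: charging stored samples.** Put
$$\varepsilon=8\cdot2^{-m}\le\frac{\Delta}{4H},\qquad c_1=H,\qquad c_l=16\cdot2^{-l}\quad(l\ge2).$$
Define the *charge* $b_h^k(s)$ to be $c_\ell$ if the call at $(k,h,s)$ stops in a phase $\ell\le m$ with flag $1$, and $0$ otherwise. Two inequalities summarize the subroutine.

**Lemma 6.4.** On $\mathcal E$, every call satisfies
$$\min\{H,\max_aq(a)\}-\varepsilon\;\le\;\hat V_h^k(s)\;\le\;q(\pi_h^k(s))+b_h^k(s)+\varepsilon.$$

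The gap then absorbs $\varepsilon$ entirely. Let $W_h^k$ be the expected remaining charge under $\pi^k$:
$$W^k_{H+1}=0,\qquad W_h^k(s)=b_h^k(s)+[\mathbb P_hW^k_{h+1}](s,\pi_h^k(s)).$$

**Lemma 6.5.** On $\mathcal E$, we have $V_h^*(s)-V_h^{\pi^k}(s)\le2W_h^k(s)$ for all $k,h,s$.

## 7 Conclusions and Limitations

The constant regret of `Cert-LSVI-UCB` follows from two facts. The first $m$ phases store boundedly many samples, and the expected charge of those samples dominates the regret.

**Limitations.** The theorem uses the corrected grid (2), and by Proposition 5.4 some correction is unavoidable. We have not optimized the constants. The leading term exceeds the $d^2H^3/\Delta$ of [14] by a factor $dH$. We do not know whether that rate is attainable without $\log K$ under unknown misspecification.

## Appendix A. Proof of Theorem 5.1

Let $Z_k=\sum_{h=1}^Hb_h^k(s_h^k)$, so that $0\le Z_k\le M:=4H^2$. Each nonzero charge adds an episode to a set of phase at most $m$. Both $\gamma_l$ and $\omega_l$ increase with $l$, and $2^m\le64H/\Delta$. Lemma 6.1 therefore gives, on every sample path,
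$$\sum_{k\ge1}Z_k\le H\sum_{l=1}^mc_lN_l\le dH\gamma_m^2\omega_m(8H+64\cdot2^m)\le B:=dH^2\gamma_m^2\omega_m\Big(8+\frac{2^{12}}\Delta\Big).$$

Let $\mathcal F_k$ be generated by the first $k-1$ episodes and $s_1^k$. It determines $\pi^k$ and the functions $b_h^k$, so
$$Y_k:=W_1^k(s_1^k)=\mathbb E[Z_k\mid\mathcal F_k].$$
We compare $\sum Y_k$ with $\sum Z_k$ by the usual Chernoff argument. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-Z_k/M}\mid\mathcal F_k]\le e^{-Y_k/(2M)}$. Iterating gives, for every $K$,
$$\mathbb E\exp\Big(\sum_{k\le K}\frac{Y_k/2-Z_k}{M}\Big)\le1,\qquad\text{hence}\qquad\mathbb E\exp\Big(\sum_{k\le K}\frac{Y_k}{2M}\Big)\le e^{B/M}.$$
By monotone convergence and Markov's inequality, $\sum_{k\ge1}Y_k\le2B+2M\ln(1/\delta)$ with probability at least $1-\delta$. On the intersection of this event with $\mathcal E$, Lemma 6.5 yields, for all $K$,
$$\mathrm{Regret}(K)\le2\sum_{k\ge1}Y_k\le4B+16H^2\ln(1/\delta)\le2^{14}dH^2\gamma_m^2\omega_m(1+1/\Delta).\qquad\blacksquare$$

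## Appendix B. Proof of Lemmas in Section 6

We first record some bounds on the parameters. Since $X>64$, $\log X\ge1.44\ln X$ and $16\le\lambda\le4\log X$,
$$\gamma_l\ge6(l+20)dH\sqrt{\ln X},\qquad\gamma_l\ge50dH\sqrt\lambda,\qquad G_l\ge400,\qquad2\le\omega_l\le G_l/2.\tag{4}$$
From $\lceil\log n\rceil\le n-1$ we get $\gamma_l\le105\,ld^2H\sqrt{lX}\le l^{3/2}X^{5/2}$. Together with $2^ll^{3/2}\le4^l\le X^{l/2}$, this gives
$$G_l\le X^{3l},\qquad\kappa_l\ge X^{-8l},\qquad N_l\le dG_l^3\le dX^{9l}.\tag{5}$$
Finally, rounding moves each entry by at most $\kappa_l/2$. For $\|\mathbf x\|_2\le1$ we have $\|\mathbf x\|_1\le\sqrt d$, so
$$\Big|\|\mathbf x\|^2_{\tilde{\mathbf M}_l}-\|\mathbf x\|^2_{(\mathbf U^k_{h,l})^{-1}}\Big|\le0.01\,G_l^{-2},\qquad|\langle\mathbf x,\tilde{\mathbf w}_l-\mathbf w^k_{h,l}\rangle|\le0.001\cdot2^{-l}.\tag{6}$$
The first inequality in (6) is the only place where the finer grid is needed.

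### B.1 Proof of Lemma 6.1

Write $|\mathcal C^k_{h,l}|=x\,dG_l^2$. Condition 1 stores episode $\tau$ in phase $l$ only if $L_\tau<l$, which forces $\tau\le4^ld\le dG_l^2$. Every other stored episode comes from Condition 2. By (6), it multiplies the determinant of the covariance matrix by
$$1+\|\boldsymbol\phi_h^\tau\|^2_{(\mathbf U^\tau_{h,l})^{-1}}\ge1+0.99\,G_l^{-2}.$$
On the other hand, the AM–GM inequality for the eigenvalues gives
$$\det(\mathbf U^{k+1}_{h,l}/\lambda)\le\big(1+|\mathcal C^k_{h,l}|/(d\lambda)\big)^d.\tag{7}$$
Take logarithms and use $\log(1+t)\ge t$ on $[0,1]$:
$$0.99(x-1)\le\log(1+xG_l^2/\lambda)\le\omega_l+\log(1+x/16)\le\omega_l+0.1x.$$
Since $\omega_l\ge2$, it follows that $x\le2\omega_l$. $\blacksquare$

### B.2 Proof of Lemma 6.2

The target is zero for $h=H$, so assume $h<H$. In particular $H\ge2$.

*Decomposition.* For $0\le j\le L_k$, let $V^{(j)}$ be the value function that the subroutine returns at stage $h+1$ of episode $k$ when the cap $L_k$ is replaced by $j$, with the same rounded parameters. Put $g_j=V^{(j-1)}-V^{(j)}$. Then
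$$\hat V^k_{h+1}=H-\sum_{j=1}^{L_k}g_j.$$
If the call at $s$ completes phase $j$, then $g_j(s)=\max I_{j-1}-\max I_j$. Otherwise $g_j(s)=0$. The intervals are nested, $I_0$ has length $H$, and $I_{j-1}$ has length at most $12\cdot2^{-j}$ for $j\ge2$. Hence $0\le g_j\le6H2^{-j}$, whatever the parameters are.

*Counting.* The function $g_j$ is determined by the at most $2jd^2$ rounded entries of phases $1,\dots,j$. Before rounding, each entry has absolute value at most $2HN_j/\lambda\le X^{10j}$. Its grid has step at least $X^{-8j}$ by (5), so it takes at most $X^{19j}$ values after rounding. Thus $g_j$ lies in a deterministic class $\mathcal G_j$ of functions $\mathcal S\to[0,6H2^{-j}]$ with
$$|\mathcal G_j|\le X^{38j^2d^2}.$$

*Concentration.* Fix $h,l,j$ and $g\in\mathcal G_j$. The vector $\boldsymbol\phi_h^\tau\mathbb 1\{\tau\in\mathcal C^\tau_{h,l}\}$ is determined before $s^\tau_{h+1}$ is drawn. Given the history up to that draw, $g(s^\tau_{h+1})-[\mathbb P_hg](s_h^\tau,a_h^\tau)$ is centered. By Hoeffding's lemma [6], it is $R_j$-sub-Gaussian with $R_j=3H2^{-j}$.

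Apply Lemma D.1 with failure probability $p=\delta/(H2^{l+j}|\mathcal G_j|)$. These probabilities sum to at most $\delta$ over all $h,l,j,g$. Let $\mathcal E$ be the event that none of the failures occurs.

By Lemma 6.1, (5) and (7), we have $\det(\mathbf U^k_{h,l}/\lambda)\le X^{9ld}$. Also $p^{-2}\le X^{2+l+j+76j^2d^2}$. The two exponents sum to at most
$$(10l+79)j^2d^2\le(l+20)^2j^2d^2/4.$$
So on $\mathcal E$, for all $k$, (4) gives
$$\|\boldsymbol\xi^k_{h,l}(g)\|_{(\mathbf U^k_{h,l})^{-1}}\le\tfrac12R_j(l+20)jd\sqrt{\ln X}\le j2^{-j}\gamma_l/4.$$
The map $\boldsymbol\xi^k_{h,l}$ is linear and vanishes on constants. Apply the last bound to each $g_j$ and sum, using $\sum_jj2^{-j}=2$. $\blacksquare$

### B.3 Proof of Lemma 6.3

Write $V=\hat V^k_{h+1}$, $\mathbf U=\mathbf U^k_{h,l}$ and $\mathbf w=\mathbf w_h^V$. Let $\eta_\tau=[\mathbb B_hV](s_h^\tau,a_h^\tau)-\langle\boldsymbol\phi_h^\tau,\mathbf w\rangle$, so $|\eta_\tau|\le2H\zeta$ by (1). The definition of $\mathbf w^k_{h,l}$ gives
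$$\mathbf U(\mathbf w^k_{h,l}-\mathbf w)=-\lambda\mathbf w+\boldsymbol\xi^k_{h,l}(V)+\sum_{\tau\in\mathcal C^{k-1}_{h,l}}\eta_\tau\boldsymbol\phi_h^\tau.$$
We bound the three terms in the norm $\|\cdot\|_{\mathbf U^{-1}}$.

- The first is at most $2H\sqrt{d\lambda}\le0.04\gamma_l$, by (1) and (4).
- The second is at most $0.5\gamma_l$, by Lemma 6.2.
- The third is at most $2H\zeta\sqrt{N_l}$, as in [13]. Indeed, the matrix $\boldsymbol\Phi$ whose rows are the stored features satisfies $\boldsymbol\Phi\mathbf U^{-1}\boldsymbol\Phi^\top\preceq\mathbf I$.

Condition 2 did not stop the call, so (6) gives $\|\boldsymbol\phi(s,a)\|_{\mathbf U^{-1}}\le1.01/G_l$ for $a\in\mathcal A_l$. By Cauchy–Schwarz, (1) and (6),
$$|Q_l(a)-q(a)|\le0.001\cdot2^{-l}+\frac{1.01}{G_l}\big(0.54\gamma_l+2H\zeta\sqrt{N_l}\big)+2H\zeta\le0.55\cdot2^{-l}+5H\zeta\sqrt{d\omega_l}.$$
Since $l\le m$ and $\Delta/H\le64\cdot2^{-m}$, condition (3) bounds the last term by $0.05\cdot2^{-l}$. $\blacksquare$

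### B.4 Proof of Lemma 6.4

Let $a^*$ maximize $q$, and put $v=q(a^*)$. Let $\ell$ be the stopping phase, and abbreviate $\hat V=\hat V_h^k(s)$ and $\hat a=\pi_h^k(s)$.

In an accurate phase with $a^*\in\mathcal A_l$, Lemma 6.3 gives
$$|V_l-v|\le0.6\cdot2^{-l},\qquad q(a_l)\ge v-1.2\cdot2^{-l},\qquad Q_l(a^*)\ge V_l-1.2\cdot2^{-l}.\tag{8}$$
By the last inequality, $a^*$ is not eliminated. Induction on $l$ shows that (8) holds in every accurate phase.

If $l\le m$ is a completed phase, then $\hat V\in J_l$ and $\hat a\in\mathcal A_{l+1}$. Therefore
$$v-4\cdot2^{-l}\le\hat V\le V_l+3\cdot2^{-l}\le Q_l(\hat a)+7\cdot2^{-l}\le q(\hat a)+8\cdot2^{-l}.\tag{9}$$
When $\ell>m$, taking $l=m$ proves both claims.

Now let $\ell\le m$. The value $\hat V$ is the minimum of $H$ and the numbers $V_l+3\cdot2^{-l}$ for $l<\ell$. By (8), it is at least $\min\{H,v\}$. For the upper bound, consider the flag.

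*Flag 1.* If $\ell\ge2$, use (9) with $l=\ell-1$. If $\ell=1$, use $\hat V=H=c_1$ and $q\ge0$.

*Flag 0.* Phase $\ell$ is accurate as well. The intervals $[0,H],J_1,\dots,J_\ell$ have no common point, so two of them are disjoint. All the $J_l$ contain $v$, and those with $l<\ell$ meet $[0,H]$. Hence $J_\ell$ misses $[0,H]$, and since $v\ge0$ it lies above $H$. By (8),
$$v>H+2.4\cdot2^{-\ell}.$$
As $v\le H+1$, this forces $\ell\ge2$. The action is $\hat a=a_{\ell-1}$, so (8) in phase $\ell-1$ gives
$$q(\hat a)\ge v-2.4\cdot2^{-\ell}>H\ge\hat V.\qquad\blacksquare$$

### B.5 Proof of Lemma 6.5

Drop the index $k$, and put $D_h=V_h^*-V_h^\pi$. Backward induction using Lemma 6.4 and $V_h^*\le H$ gives
$$V_h^*-(H-h+1)\varepsilon\le\hat V_h\le V_h^\pi+W_h+(H-h+1)\varepsilon.$$
Since $2H\varepsilon\le\Delta/2$,
$$D_h\le W_h+\Delta/2.\tag{10}$$

We prove $D_h\le2W_h$ by a second backward induction. Both sides vanish at stage $H+1$. If $\pi_h(s)$ has a nonzero gap, then $D_h(s)\ge\Delta$, so (10) gives $D_h(s)\le W_h(s)+D_h(s)/2$, as required. If its gap is zero, then
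$$D_h(s)=[\mathbb P_hD_{h+1}](s,\pi_h(s))\le2[\mathbb P_hW_{h+1}](s,\pi_h(s))\le2W_h(s).\qquad\blacksquare$$

## Appendix C. Proof of Proposition 5.4

*The MDP.* Take states $s_0,x,y$ and actions $1,2$, and start every episode at $s_0$. Let
$$\boldsymbol\phi(s_0,a)=\mathbf e_a,\quad\boldsymbol\phi(x,\cdot)=\mathbf e_1,\quad\boldsymbol\phi(y,\cdot)=\mathbf e_2,\quad\boldsymbol\theta_1=(0,\tfrac14),\quad\boldsymbol\theta_2=(1,0).$$
At both stages, the first coordinate of $\boldsymbol\mu_h$ is uniform on $\{x,y\}$ and the second is the point mass at $y$. Rewards and transitions are exactly linear. At stage 1, actions 1 and 2 at $s_0$ have optimal values $1/2$ and $1/4$, and $\Delta=1/4$.

*The sample sizes are bounded independently of $\delta$.* At stage 1, the covariance matrix of phase $l$ is $\mathrm{diag}(16+n_1,16+n_2)$, where $n_a$ counts the stored plays of $a$. Once $16+n_a>2/\kappa_l$, the corresponding entry of its inverse rounds to zero, and Condition 2 can no longer select $a$. Condition 1 stores at most $4^l$ episodes. Phases $1,\dots,5$ of stage 1 therefore store at most
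$$n_0=\sum_{l=1}^5\big(4/\kappa_l+4^l\big)$$
episodes in total. Storage is decided before the transition, and each transition leads to $y$ with probability at least $1/2$. So with probability at least $2^{-n_0}$, all these episodes lead to $y$. We work on this event.

*The optimal action is lost.* Consider the stage-1 call of episode $k$, and put $u=\hat V_2^k(y)\in[0,2]$. In a phase $l\le5$, coordinate $a$ of $\mathbf w^k_{1,l}$ equals
$$\frac{n_a}{16+n_a}\big(r_1(s_0,a)+u\big).$$
If the call reaches Condition 3 of this phase, then every $a\in\mathcal A_l$ has $1/(16+n_a)\le G_l^{-2}+\kappa_l/2\le1/6000$. Consequently
$$|Q_l(a)-r_1(s_0,a)-u|\le0.01.$$
It follows that $a_l=2$ in every such phase. Since $1/4-0.02>4\cdot2^{-5}$, action 1 has been eliminated once phase 5 is completed. Moreover, Condition 3 does not stop the call in phase 1, because $V_1\in[0,2.26]$.

Thus a call that stores nothing in phases $1,\dots,5$ either completes phase 5 or stops through Condition 3 in one of phases $2,\dots,5$. In both cases it plays action 2. All but at most $n_0$ episodes therefore have regret $1/4$. $\blacksquare$

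## Appendix D. Auxiliary Lemma

**Lemma D.1 (Self-normalized bound; [1, Theorem 1], see also [10, Chapter 20]).** Let $(\mathcal H_t)_{t\ge1}$ be a filtration. Let $\mathbf x_t\in\mathbb R^d$ be $\mathcal H_t$-measurable, and let $z_t$ be $\mathcal H_{t+1}$-measurable with $\mathbb E[e^{\alpha z_t}\mid\mathcal H_t]\le e^{\alpha^2R^2/2}$ for all real $\alpha$. Fix $\lambda>0$ and $p\in(0,1)$, and put $\mathbf U_k=\lambda\mathbf I+\sum_{t<k}\mathbf x_t\mathbf x_t^\top$. With probability at least $1-p$, for all $k\ge1$,
$$\Big\|\sum_{t<k}z_t\mathbf x_t\Big\|^2_{\mathbf U_k^{-1}}\le R^2\ln\frac{\det(\mathbf U_k/\lambda)}{p^2}.$$
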